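# Stability limits of one-dimensional translation-only coherence retrieval in the sinc basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Translation-only phase-space tomography recovers the mutual intensity of a beam from its intensity in a stack of planes. We study how stably this can be done in the model of Bao, Barbastathis, Ji, Shen and Zhang: a one-dimensional field, $N$ sinc basis functions, Fresnel propagation, and no restriction on rank. We find an explicit Nyquist density for the planes, of total mass $N$. A stack that falls short of it by $\varepsilon N$ planes on any range of distances has an exponentially small stability constant. With a camera of unlimited width, $(1+\varepsilon)N$ well-placed planes give an inverse-polynomial one. When such a camera scans an interval reaching far enough on both sides of the source, we determine the stability constant up to factors polynomial in $N$ and the travel. These results limit the worst-case accuracy of every regularizer and the linear convergence rate of the algorithm of Bao et al.

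## 1. Introduction

*Coherence retrieval* estimates the mutual intensity of partially coherent light from intensity measurements. The simplest experiment moves a camera along the optical axis and records one image at each position [11, 13]. After discretization, the unknown is a positive semidefinite $N\times N$ matrix $X$, and the data are noisy values of a linear map $\mathscr A(X)$. Bao et al. [1] reconstruct $X$ by solving

$$
\operatorname*{minimize}_{X\succeq0}\quad \tfrac12\|\mathscr A(X)-b\|_2^2+\mu\operatorname{tr}(RX), \tag{1.1}
$$

where $R\succeq0$ encodes prior information. They prove that an adaptive accelerated proximal gradient (APG) method converges linearly under two assumptions, and they test it on translation-only data in a sinc basis.

Both the attainable accuracy and the rate of convergence depend on the least singular value of $\mathscr A$. It is observed in [1] that complete data would require unbounded travel on both sides of the source, and Tian et al. [15] compensate for missing data with a low-rank prior. These observations leave open how many planes are needed, where they belong, and how much is lost when the travel is finite.

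Answers are known in related settings. Leonhardt and Munroe [7] showed that $N$ homodyne phases are needed, and suffice, for a state on the first $N$ Hermite functions. Davison [3] and Louis [8] analyzed the limited-angle Radon transform, whose small singular values are governed by the discrete prolate eigenvalues of Slepian [14]. These results use a rotational symmetry that the sinc basis lacks. For linearized near-field phase retrieval, Maretzke and Hohage [10] obtained stability constants that decay exponentially in the Fresnel number, and Maretzke [9] treated finite detectors using Gaussian wave packets. Density conditions for sampling go back to Beurling [2] and Landau [6]. We know of no earlier sharp result for the sinc model.

We prove two such results for one-dimensional fields of arbitrary rank.

The first is a sampling theorem. Let $\Delta$ be the sampling interval and $\lambda$ the wavelength. The critical spacing of the planes is $4\Delta^2/\lambda$ up to the distance $N\Delta^2/\lambda$, and is uniform in the *reciprocal* distance beyond it. This amounts to $N$ planes. A deficit proportional to $N$ on any range of distances causes exponential instability, however many planes are added elsewhere. Slight oversampling gives polynomial stability.

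The second concerns finite travel. For a camera that scans at least $2N\Delta^2/\lambda$ on each side of the source, symmetrically or with limited asymmetry, we give the stability constant in closed form up to polynomial factors. This covers the geometry of the laboratory data in [1]. In both results, instability holds for a camera of any width, while the matching stability bounds assume unlimited width.

Section 2 sets up the model, and Section 3 states the stability theorems. Section 4 applies them to (1.1), and Section 5 concludes. The longer proofs are in the appendices.

## 2. The translation-only model

We measure transverse lengths in units of $\Delta$ and axial distances in units of $2\pi\Delta^2/\lambda$. Let $\mathcal N=\{j-(N+1)/2:1\le j\le N\}$ and $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. A matrix $X$ indexed by $\mathcal N$ represents the kernel

$$
J(x,y)=\sum_{n,m\in\mathcal N}X_{nm}\operatorname{sinc}(x-n)\operatorname{sinc}(y-m).
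$$

With $\hat u(\xi)=\int u(x)e^{-i\xi x}dx$, Fresnel propagation over a distance $z$ multiplies $\hat u$ by $e^{-iz\xi^2/2}$. If $k_n(\cdot,z)$ is the propagated $n$th basis function, the intensity is

$$
I_z(x)=\sum_{n,m}X_{nm}k_n(x,z)\overline{k_m(x,z)}.
$$

We use this formula for all complex matrices $X$.

The *ambiguity function* of a kernel is

$$
A(\nu,\tau)=\int J(x-\tau/2,\,x+\tau/2)\,e^{-i\nu x}dx. \tag{2.1}
$$

Each plane measures a line through the origin [16]:

$$
\hat I_z(\nu)=A(\nu,z\nu). \tag{2.2}
$$

For any kernel of finite rank, the Cauchy–Schwarz inequality gives $|A|\le\|J\|_*$, where $\|\cdot\|_*$ is the nuclear norm. In the sinc model, $\|J\|_*=\|X\|_*\le\sqrt N\|X\|_F$.

Encode the diagonals of $X$ by

$$
f_d(\nu)=\sum_{m-n=d}X_{nm}e^{-i(n+m)\nu/2},\qquad S_\nu(s)=\sum_{|d|<N}f_d(\nu)e^{ids}.
$$

The function $f_d$ can be any element of $\mathcal T_{N-1-|d|}$, where $\mathcal T_k=\operatorname{span}\{e^{ij\nu/2}:j=-k,-k+2,\dots,k\}$. It satisfies

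$$
N^{-1}\|f_d\|_\infty^2\le\sum_{m-n=d}|X_{nm}|^2\le\|f_d\|_\infty^2. \tag{2.3}
$$

By Plancherel's theorem, $A$ vanishes for $|\nu|>2\pi$. For $|\nu|\le2\pi$ and $w=\pi-|\nu|/2$,

$$
A(\nu,\tau)=\frac1{2\pi}\int_{-w}^{w}S_\nu(s)e^{-i\tau s}ds=\sum_d f_d(\nu)\frac{\sin (w(\tau-d))}{\pi(\tau-d)}. \tag{2.4}
$$

Since $f_d(\nu\pm2\pi)=(-1)^{N-1-d}f_d(\nu)$, we also have

$$
S_{\nu\pm2\pi}(s)=(-1)^{N-1}S_\nu(s+\pi). \tag{2.5}
$$

In contrast with the Hermite basis, uniqueness here says nothing about the number of planes one should use.

**Proposition 2.1.** *If $I_z\equiv0$ for a single $z\ne0$, then $X=0$.*

*Proof.* For $0<\nu<2\pi$, equation (2.4) gives

$$
2\pi i\,\hat I_z(\nu)=\sum_{n,m}\frac{(-1)^{m-n}X_{nm}}{z\nu-m+n}\left(e^{i(zw-n)\nu}-e^{-i(zw+m)\nu}\right).
$$

The $2N$ exponents are polynomials in $\nu$ with nonconstant pairwise differences. Their exponentials are therefore linearly independent over the rational functions. So each rational coefficient vanishes, and taking residues gives $X_{nm}=0$. ∎

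Stable inversion rests on the following identity, which reads a value of $f_d$ from two planes on opposite sides of the source.

**Proposition 2.2.** *For integers $|d|<N$ and $0\le\nu\le2\pi$,*

$$
f_d(\nu)=A(\nu,d)+(-1)^{N-1-d}A(\nu-2\pi,d).
$$

*Proof.* By (2.4) and (2.5), the two terms are the integrals of $S_\nu(s)e^{-ids}/(2\pi)$ over $[-w,w]$ and $[w,2\pi-w]$. These intervals make up one period. ∎

## 3. Stability analysis

### 3.1. Notation and definitions

A *stack* is a nonempty set $\mathcal Z\subset\mathbb R$ of camera positions, possibly infinite. Its *stability constant* is

$$
\sigma_N(\mathcal Z)=\min\Big\{\sup_{z\in\mathcal Z}\|I_z\|_{L^2(\mathbb R)}:\ X\text{ Hermitian},\ \|X\|_F=1\Big\}. \tag{3.1}
$$

The pixel pitch in [1] is $1/2$ in our units, and $\sum_{j\in\mathbb Z}|I_z(j/2)|^2=2\|I_z\|_2^2$. With $K$ planes, unit weights and an unlimited camera, the least singular value of $\mathscr A$ thus lies between $\sqrt2\,\sigma_N$ and $\sqrt{2K}\,\sigma_N$. Removing pixels can only lower it.

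Any nonzero complex matrix can serve as a test matrix:

$$
\sigma_N(\mathcal Z)\le 2\sup_{z\in\mathcal Z}\|\hat I_z\|_\infty\big/\|X\|_F. \tag{3.2}
$$

Indeed, $\|I_z\|_2\le\sqrt2\|\hat I_z\|_\infty$. If $X=X_1+iX_2$ with $X_1,X_2$ Hermitian, their intensities are the real and imaginary parts of $I_z$, and one of them has norm at least $\|X\|_F/\sqrt2$.

We regard $\mathbb R\cup\{\infty\}$ as a circle, and an *arc* may be the whole circle. Define the measure

$$
d\rho_N(z)=\min\Big(\frac\pi2,\frac{N^2}{8\pi z^2}\Big)dz.
$$

The two expressions agree at $|z|=z_0:=N/(2\pi)$. The regions $|z|\le z_0$ and $|z|\ge z_0$ each have mass $N/2$. We write $T_k$ for the Chebyshev polynomial of degree $k$.

### 3.2. Number and placement of the planes

We first show that the density $\rho_N$ is necessary.

**Theorem 3.1.** *For each $\varepsilon\in(0,1)$ there are $c>0$ and $N_0$ with the following property. If $N\ge N_0$ and some arc $\mathcal I$ contains at most $\rho_N(\mathcal I)-\varepsilon N$ points of $\mathcal Z$, then $\sigma_N(\mathcal Z)\le e^{-cN}$.*

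*Proof.* See Appendix A. ∎

The next theorem shows that no larger density is necessary.

**Theorem 3.2.** *For each $\varepsilon\in(0,1)$ there are $C$ and $N_0$ with the following property. If $N\ge N_0$, $\mathcal Z\subset[-N^2,N^2]$, and every closed arc of $\rho_N$-mass $1-\varepsilon$ meets $\mathcal Z$, then $\sigma_N(\mathcal Z)\ge N^{-C}$.*

*Proof.* See Appendix B. ∎

**Corollary 3.3.** *Fix $\varepsilon\in(0,1)$. There are $c,C>0$ such that, for large $N$:*

1. *every stack of at most $(1-\varepsilon)N$ planes has $\sigma_N\le e^{-cN}$;*
2. *the entire half-line has $\sigma_N([0,\infty))\le e^{-cN}$;*
3. *some stack of at most $(1+\varepsilon)N$ planes has $\sigma_N\ge N^{-C}$.*

*Proof.* For the first two assertions, apply Theorem 3.1 to the whole circle and to $(-\infty,0)$. For the third, place $K=\lfloor(1+\varepsilon)N\rfloor$ planes at equal increments of $\rho_N$, with $\infty$ in the middle of a gap. Each gap has mass at most $1-\varepsilon/3$, and the outermost planes are at $\pm NK/(4\pi)$. So Theorem 3.2 applies. ∎

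### 3.3. Range of travel

Now let the camera visit every plane in $[-Z_-,Z_+]$, where $0<Z_\pm<\infty$. Put

$$
\theta=\frac12\Big(\frac1{Z_+}+\frac1{Z_-}\Big),\qquad \kappa=\frac12\Big(\frac1{Z_+}-\frac1{Z_-}\Big),\qquad Z=\max(Z_-,Z_+).
$$

**Assumption 3.1.** $N\ge3$ and $N(\theta+2|\kappa|)\le\pi$.

For a symmetric range, the second condition says $Z\ge N/\pi$. Define

$$
\Gamma=\max_{0\le d\le N-1}T_{N-1-d}\big(\sec(\theta d/2)\big).
$$

**Theorem 3.4.** *There are absolute constants $c,C>0$ such that, under Assumption 3.1,*

$$
\frac{c}{Z\sqrt N\,\Gamma}\ \le\ \sigma_N([-Z_-,Z_+])\ \le\ \frac{CN^{5/2}}{\Gamma}.
$$

*Proof.* See Appendix C. ∎

**Remark 3.1.** We have $T_k(\sec x)=\cosh(k\operatorname{arsinh}\tan x)$. For $Z_\pm=\zeta N$ with fixed $\zeta\ge1/\pi$, the exact exponent is therefore

$$
\lim_{N\to\infty}\frac1N\log\frac1{\sigma_N}=\max_{0\le t<1}\,(1-t)\operatorname{arsinh}\tan\frac{t}{2\zeta}.
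$$

For longer symmetric travel,

$$
\log\Gamma=\frac{N^2}{8Z}\big(1+O(N^2/Z^2)\big)+O(1).
$$

The leading term is $\pi$ times the Fresnel number formed from the half-width of the aperture and the largest distance. Since $\sigma_N$ increases with the stack, polynomial stability holds exactly when $Z$ is at least of order $N^2/\log N$.

## 4. Results for trace regularization

Let $\mathscr A$ sample $K$ planes of a stack $\mathcal Z$ on finitely many pixels of pitch $1/2$, with unit weights, and write $\sigma=\sigma_N(\mathcal Z)$. Let $H$ be a Hermitian singular vector with $\|H\|_F=1$ for the least singular value $\varsigma\le\sqrt{2K}\,\sigma$.

### 4.1. Reconstruction error

**Corollary 4.1.** *Suppose the data carry independent Gaussian noise of standard deviation $\eta$. For every estimator $\hat X$, including (1.1) with any $R$ and $\mu$, there is an $X\succeq0$ with $\|X\|_F\le1$ and*

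$$
\Pr\big(\|\hat X-X\|_F\ge\tfrac12\big)\ge\frac12-\frac{\sqrt K\,\sigma}{2\eta}.
$$

*Proof.* We use Le Cam's two-point argument. Write $H=H_+-H_-$, with $H_\pm\succeq0$ its positive and negative parts. The data distributions for $H_+$ and $H_-$ have total variation distance at most $\varsigma/(\eta\sqrt{2\pi})\le\sqrt K\sigma/\eta$. The two events $\|\hat X-H_\pm\|_F<1/2$ are disjoint, and the claim follows. ∎

### 4.2. Convergence rate

Algorithm 1 of [1] starts from $X_1=X_0$ and takes projected gradient steps of length $\alpha_k\le\alpha_{\max}$ from $X_k+\beta_k(X_k-X_{k-1})$. Its forced restarts ensure $0\le\beta_k\le\bar\beta<1$.

**Corollary 4.2.** *Suppose $\mathscr A$ is injective and the minimizer $X_\star$ of (1.1) is positive definite, so that both assumptions of [1] hold. Suppose also that*

$$
\delta:=\frac{4K\alpha_{\max}\sigma^2}{1-\bar\beta}\le\frac{1-\bar\beta}2.
$$

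*Then, from $X_0=X_\star+\lambda_{\min}(X_\star)H$, the iterates satisfy $\|X_k-X_\star\|_F\ge(1-\delta)^k\|X_0-X_\star\|_F$ for all $k$.*

*Proof.* We show by induction that $X_k=X_\star+u_kH$ with $(1-\delta)u_{k-1}\le u_k\le u_{k-1}$. The gradient at $X_\star+uH$ is $\varsigma^2uH$. Before projection, the next coefficient is therefore

$$
u_{k+1}=(1-\alpha_k\varsigma^2)\big(u_k-\beta_k(u_{k-1}-u_k)\big).
$$

Here $\alpha_k\varsigma^2\le\delta(1-\bar\beta)/2$, and

$$
0\le\beta_k\frac{u_{k-1}-u_k}{u_k}\le\frac{\bar\beta\delta}{1-\delta}\le\frac{\delta(1+\bar\beta)}2.
$$

Thus $(1-\delta)u_k\le u_{k+1}\le u_k$. The new point is positive semidefinite, so the projection leaves it unchanged. ∎

In the situations of Theorem 3.1, with polynomially many planes and fixed algorithm parameters, the convergence factor is thus exponentially close to $1$ on such instances, whatever $R$ is.

### 4.3. The experimental geometry

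The laboratory data in [1] have $N=101$, $\Delta=6.4\,\mu$m, $\lambda=532$ nm, and 201 planes between $-30.25$ mm and $19.75$ mm. In our units, $Z_-\approx62.5$ and $Z_+\approx40.8$. Then $N(\theta+2|\kappa|)\approx2.90$, so Assumption 3.1 holds.

Although the stack has about $2N$ planes, it leaves empty an arc of mass about $16$, and $\Gamma\approx1.6\times10^{11}$. For the 39 or so basis functions under the image of the slit, the same formula gives $\Gamma\approx20$. This is consistent with the benefit of support priors reported in [1]. We have not tracked the constants in Theorem 3.4, so these figures give only its exponential factor.

## 5. Conclusion

In the one-dimensional sinc model with an unlimited camera, $N$ planes is the asymptotic threshold for polynomial stability, and $\rho_N$ prescribes where they go. Under Assumption 3.1, finite travel costs the factor $\Gamma$, up to polynomial terms. No regularizer removes these losses uniformly over sources of arbitrary rank. We have not determined the exact exponent for one-sided stacks or for ranges that violate Assumption 3.1, nor the best power of $N$ in Theorem 3.2.

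## Appendix A. Proof of Theorem 3.1

We fit a family of Hermite–Gauss beams inside the sinc space and tune it to a short arc where planes are scarce. Within this family, radial and angular variables separate, as in the tomography literature [3, 8]. Let $\Pi$ be the orthogonal projection onto the span of the $N$ sinc functions.

**Lemma A.1.** *Let $0<\delta<1$, $\cos\omega\ge\delta$, $\gamma=e^{i\omega}/z_0$, and $m\le(1-\delta)\pi N\cos\omega/4$. Let $V$ consist of the functions $p(x)e^{-\gamma x^2/2}$ with $p$ a polynomial of degree at most $m$. There is $c=c(\delta)>0$ such that $\|u-\Pi u\|_2\le e^{-cN}\|u\|_2$ for all $u\in V$ and $N\ge N_0(\delta)$.*

*Proof.* For the orthonormal Hermite functions $h_j$ and $s>0$, Mehler's formula gives

$$
\sum_{j\le m}h_j(y)^2\le e^{2sm}\sum_{j\ge0}e^{-2sj}h_j(y)^2=C_s\exp(2sm-y^2\tanh s).
$$

Choose $s$ with $\tanh s\ge(1-\delta/2)s$, and put $Y^2=\pi N\cos\omega/2$. For $|y|\ge Y$, the right side is at most $C_se^{-\delta sy^2/2}$.

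Up to a common factor of constant modulus, the functions $h_j(\sqrt{\operatorname{Re}\gamma}\,x)$ with $j\le m$ form an orthonormal basis of $V$. The Fourier transform maps $V$ to the same kind of space with $1/\gamma$ in place of $\gamma$. Moreover,

$$
(N/2)^2\operatorname{Re}\gamma=\pi^2\operatorname{Re}(1/\gamma)=Y^2.
$$

Hence every unit vector $u\in V$ satisfies

$$
|u(x)|\le Ce^{-cx^2/N}\quad(|x|\ge N/2),\qquad |\hat u(\xi)|\le CN^{1/4}e^{-cN\xi^2}\quad(|\xi|\ge\pi).
$$

Write $u=\sum_ku_k$, where $\hat u_k$ is the restriction of $\hat u$ to $|\xi-2\pi k|\le\pi$. Then $\sum_{k\ne0}\|u_k\|_2$ is exponentially small. The samples of $u_k$ on the lattice $\mathcal N+\mathbb Z$ have $\ell^2$ norm $\|u_k\|_2$. So the samples of $u_0=u-\sum_{k\ne0}u_k$ outside $\mathcal N$ have exponentially small $\ell^2$ norm. That norm equals $\|u_0-\Pi u_0\|_2$, and $\Pi u_0=\Pi u$. ∎

*Proof of Theorem 3.1.* Put $\delta=\varepsilon/10$. All constants below depend only on $\varepsilon$.

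**Step 1: a deficient cell.** Use the coordinate $s=z/z_0$ for $|z|\le z_0$ and $s=z_0/z$ for $|z|\ge z_0$. In both charts, $s\in[-1,1]$ and $\rho_N$ has density $N/4$. In each chart, divide $|s|<1-\varepsilon/4$ into open cells of a common fixed length $\ell\le\delta$.

The cells contained in $\mathcal I$ have total mass at least

$$
\rho_N(\mathcal I)-\varepsilon N/4-\ell N/2\ge\rho_N(\mathcal I)-\varepsilon N/2.
$$

This mass is at most $N$ and exceeds the number of planes in those cells by at least $\varepsilon N/2$. Some cell $\mathcal J$ therefore contains at most $(1-\varepsilon/2)\ell N/4$ planes. Write its center as $\sin\omega$ with $|\omega|<\pi/2$. Then $\cos^2\omega\ge\varepsilon/4$.

Let $\gamma=e^{i\omega}/z_0$, and introduce polar coordinates by

$$
re^{i\phi}=(\nu+i\gamma\tau)/\sqrt{\operatorname{Re}\gamma}.
$$

The line $\tau=z\nu$ has angle $\phi(z)=\arg(1+i\gamma z)$ modulo $\pi$. This defines a bijection from $\mathbb R\cup\{\infty\}$ to $\mathbb R/\pi\mathbb Z$. In either chart,

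$$
\Big|\frac{d\phi}{ds}\Big|=\frac{\cos\omega}{\cos^2\omega+(s-\sin\omega)^2}.
$$

So $\phi(\mathcal J)$ has length at least $(1-\delta)\ell/\cos\omega$.

**Step 2: an angular profile.** Put

$$
m_1=\lfloor(1-2\delta)\pi N\cos\omega/4\rfloor,\qquad m_2=\lfloor\delta\pi N\cos\omega/4\rfloor,\qquad m=m_1+m_2-1.
$$

Let $\phi_j$ be the multiples of $\pi/m_1$ in $\phi(\mathcal J)$ at distance at least $\delta\ell/2$ from its ends. There are at least $(1-2\delta)^2\ell N/4-O(1)$ of them. For large $N$, this exceeds the number of planes in $\mathcal J$. We can therefore choose coefficients with $\max_j|c_j|=1$ such that

$$
p(\phi)=\sum_jc_j\,\frac{\sin (m_1(\phi-\phi_j))}{m_1\sin(\phi-\phi_j)}\cos^{m_2}(\phi-\phi_j)
$$

vanishes at the angle of every plane in $\mathcal J$. We have $p(\phi_j)=c_j$, while $|p|\le m_1\cos^{m_2}(\delta\ell/2)$ outside $\phi(\mathcal J)$. Consequently

$$
|p(\phi(z))|\le e^{-cN}\|p\|_\infty\qquad(z\in\mathcal Z). \tag{A.1}
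$$

**Step 3: the test matrix.** Since $p$ is homogeneous of degree $m$ in $\cos\phi$ and $\sin\phi$, the function $r^mp(\phi)$ is a polynomial of degree $m$ in $(\nu,\tau)$. For $g(x)=e^{-\gamma x^2/2}$, the kernel $g(x)\overline{g(y)}$ has ambiguity function proportional to $e^{-r^2/4}$. Multiplying an ambiguity function by $\tau$ multiplies the kernel by $y-x$. Multiplying it by $\nu$ applies $-i(\partial_x+\partial_y)$ to the kernel.

Hence some kernel $J_0\in V\otimes\overline V$ with $\|J_0\|_*=1$ has ambiguity function $A_0$ proportional to $r^me^{-r^2/4}p(\phi)$. Since $|A_0|\le1$, inequality (A.1) gives $|A_0(\nu,z\nu)|\le e^{-cN}$ for all $z\in\mathcal Z$ and all $\nu$.

Applying Lemma A.1 to the singular vectors of $J_0$ gives $\|J_0-\Pi J_0\Pi\|_*\le2e^{-cN}$. The matrix $X$ of $\Pi J_0\Pi$ thus has $\|X\|_F\ge1/(2\sqrt N)$ and $\|\hat I_z\|_\infty\le3e^{-cN}$ on $\mathcal Z$. Apply (3.2) and decrease $c$. ∎

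## Appendix B. Proof of Theorem 3.2

We first pass from the data norm to pointwise bounds.

**Lemma B.1.** *There is an absolute constant $C$ such that, for all $X$ and $z$,*

$$
\|\hat I_z\|_\infty\le C(N+|z|)\|I_z\|_2+e^{-4N}\|X\|_F.
$$

*Proof.* By the integral in (2.4), the restriction of $\hat I_z$ to $[0,2\pi]$ extends to an entire function. On the Bernstein ellipse of parameter $e$ for this interval, it is bounded by $B=e^{C_1(N+|z|)}\|X\|_F$. Bernstein's approximation theorem [4] gives a polynomial of degree $k$ within $2Be^{-k}$ of it on the interval.

Expansion in Legendre polynomials shows that the maximum of such a polynomial is at most $k+1$ times its root mean square. Therefore

$$
\max_{[0,2\pi]}|\hat I_z|\le(k+1)\|I_z\|_2+2(k+2)Be^{-k}.
$$

Take $k=\lceil C_2(N+|z|)\rceil$ with $C_2$ large. The interval $[-2\pi,0]$ is treated in the same way. ∎

We use two classical results.

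- **Beurling's inequality** [2]. Let $F$ be bounded on $\mathbb R$ with spectrum in $[-b,b]$. If every real point is within $r$ of a set $\Lambda$ and $br<\pi/2$, then $\|F\|_\infty\le(1-\sin br)^{-1}\sup_\Lambda|F|$.
- **The two-constants theorem** [12]. Let $D$ be a disk on the Riemann sphere, $E\subset D$ a nondegenerate closed segment, and $Q\subset D$ compact. There is $t\in(0,1)$ such that $\sup_Q|F|\le(\sup_E|F|)^t(\sup_D|F|)^{1-t}$ for all bounded holomorphic $F$ on $D$.

*Proof of Theorem 3.2.* Suppose the theorem fails for some $\varepsilon$. Along a sequence $N\to\infty$, there are then admissible stacks and Hermitian matrices with $\|X\|_F=1$ for which $\sup_{\mathcal Z}\|I_z\|_2$ is *negligible*, meaning $O(N^{-k})$ for every $k$. All such bounds below are uniform in the remaining variables. By Lemma B.1, $A(\nu,z\nu)$ is negligible for $z\in\mathcal Z$. Put $\delta=\varepsilon/11$ and $a=N/2=\pi z_0$.

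**Step 1: the near field.** By (2.4), the function $z\mapsto A(\nu,z\nu)$ has spectrum in $[-\pi^2/2,\pi^2/2]$, because $|\nu|w\le\pi^2/2$. It is bounded by $\sqrt N$. By hypothesis, every real point is within

$$
r=(1-\varepsilon)(1+5\delta)^2/\pi<1/\pi
$$

of the set $\Lambda=\mathcal Z\cup\{|z|\ge(1+5\delta)z_0\}$.

Fix a Schwartz function $\chi_0$ with $\chi_0(0)=1$ and spectrum in $[-b_0,b_0]$, where $(\pi^2/2+b_0)r<\pi/2$. For $|z_1|\le(1+4\delta)z_0$, the product $\chi_0(z-z_1)A(\nu,z\nu)$ is negligible on $\Lambda$. Beurling's inequality makes it negligible at $z_1$. Thus

$$
A(\nu,\tau)\text{ is negligible for }|\tau|\le(1+4\delta)z_0|\nu|. \tag{B.1}
$$

**Step 2: the tails of the sinc functions.** Interpolation in the far field requires $J$ to be essentially confined to the aperture, but sinc functions decay slowly. We show that (B.1) forces their tails to cancel.

Fix $n_1\in\mathcal N$ and write $J(x,y)=\sin(\pi(x-n_1))E(x,y)$, where

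$$
E(x,y)=\sum_{n,m}\frac{(-1)^{n-n_1}X_{nm}}{\pi(x-n)}\operatorname{sinc}(y-m).
$$

Take a node $m_0\ge0$ and a point $x_1\in[(1+2\delta)a,(1+3\delta)a]$. Put $\tau=m_0-x_1$ and $j(x)=J(x,x+\tau)$. Then $|\hat j(\nu)|=|A(\nu,\tau)|$. This is at most $\sqrt N$ everywhere, and by (B.1) it is negligible for $|\nu|\ge\pi(1+3\delta)/(1+4\delta)$.

Fix $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$, and set

$$
\chi_1(x)=\chi\Big(\frac{x-x_1}{\delta a}\Big),\qquad v(x)=\chi_1(x)E(x,x+\tau).
$$

The transform $\hat\chi_1$ has bounded $L^1$ norm and negligible mass outside any fixed neighborhood of $0$. Hence

$$
2i\,\widehat{\chi_1j}(\nu)=e^{-i\pi n_1}\hat v(\nu-\pi)-e^{i\pi n_1}\hat v(\nu+\pi)\quad\text{is negligible for }|\nu|\ge\pi. \tag{B.2}
$$

On the support of $\chi_1$ we have $x-n\ge\delta a$, so the $k$th derivative of $\chi_1(x)/(x-n)$ has $L^1$ norm $O(N^{-k})$. The sinc factors have spectrum in $[-\pi,\pi]$. It follows that, for every $k$,

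$$
|\hat v(\nu)|\le C_kN^2(N|\nu|)^{-k}\qquad(|\nu|\ge2\pi). \tag{B.3}
$$

For $\nu\ge\pi$, the second term in (B.2) is negligible by (B.3). Thus $\hat v$ is negligible on $[0,\infty)$. Taking $\nu\le-\pi$ gives the same on $(-\infty,0]$. Fourier inversion, with (B.3) for the tails, shows that $v(x_1)=E(x_1,m_0)$ is negligible. For $m_0<0$, use the reflected interval of points $x_1$.

For every node $m$, the function $\zeta\mapsto\zeta E(a\zeta,m)$ is holomorphic and $O(1)$ on $\{|\zeta|>1+\delta/2\}\cup\{\infty\}$. It is negligible on one of the two fixed segments $\pm[1+2\delta,1+3\delta]$. By the two-constants theorem, it is negligible for $|\zeta|\ge1+\delta$. So $xJ(x,m)$ is negligible for $|x|\ge(1+\delta)a$.

Since $J(x,y)=\sum_mJ(x,m)\operatorname{sinc}(y-m)$, the Cauchy–Schwarz inequality shows that

$$
\int_{|x|\ge(1+\delta)a}|J(x,x+\tau)|\,dx\quad\text{is negligible for all }\tau. \tag{B.4}
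$$

Hermitian symmetry gives the same bound with the arguments of $J$ exchanged.

**Step 3: the far field.** Let $0<|d|<N$. By (B.4), restricting the integral (2.1) for $A(\nu,d)$ to $|x|\le(1+\delta)a-|d|/2$ changes it negligibly. Call the result $A_1(\nu,d)$. The bounded function $t\mapsto A_1(td,d)$ has spectrum in $[-b,b]$, where

$$
b=|d|\big((1+\delta)a-|d|/2\big)\le(1+\delta)^2N^2/8.
$$

It is negligible at $t=1/z$ for nonzero $z\in\mathcal Z$. By (B.1), it is also negligible for $|t|\ge1/z_0$.

In the coordinate $t=1/z$, the measure $\rho_N$ has density $N^2/(8\pi)$ on $|t|\le1/z_0$. So every real $t$ is within $r=4\pi(1-\varepsilon)/N^2$ of these points. Since $(1+\delta)^2(1-\varepsilon)<1$, Beurling's inequality applies with a constant independent of $N$. Thus $A(\nu,d)$ is negligible for all $\nu$. The case $d=0$ is contained in (B.1).

By Proposition 2.2, every $f_d$ is negligible. By (2.3), this contradicts $\|X\|_F=1$. ∎

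## Appendix C. Proof of Theorem 3.4

Put $L=N-1$. Note that $1/Z_\pm=\theta\pm\kappa$ and $|\kappa|<\theta$.

**Lemma C.1.** *If $f\in\mathcal T_k$, $0\le a<\pi$, and $|f|\le1$ on $[a,2\pi-a]$, then $\|f\|_\infty\le2T_k(\sec(a/2))$.*

*Proof.* The function $|f(\nu)|^2+|f(-\nu)|^2$ is a real polynomial of degree at most $2k$ in $\cos(\nu/2)$. It is bounded by $2$ when $|\cos(\nu/2)|\le\cos(a/2)$. Chebyshev's bound on the growth of polynomials outside an interval [4] bounds it everywhere by $2T_{2k}(\sec(a/2))\le4T_k(\sec(a/2))^2$. ∎

*Proof of the lower bound.* Let $X$ be Hermitian with $\|X\|_F=1$, and let $M$ be the supremum of $\|\hat I_z\|_\infty$ over the stack. Fix $0\le d\le L$. For

$$
d/Z_+\le\nu\le2\pi-d/Z_-,
$$

both values of $A$ in Proposition 2.2 lie on measured lines, so $|f_d(\nu)|\le2M$. This interval is $\kappa d+[\theta d,2\pi-\theta d]$. Lemma C.1 gives $\|f_d\|_\infty\le4M\Gamma$. By (2.3) and Hermitian symmetry,

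$$
1\le4\sqrt{2N}\,\Gamma M. \tag{C.1}
$$

Since $\theta\le\pi/N$ and $\cos(\pi d/2N)\ge1-d/N$,

$$
\log\Gamma\le\max_d\,(N-d)\tan\frac{\pi d}{2N}\le\frac{\pi N}2.
$$

Insert Lemma B.1 into (C.1). Its additive term contributes less than $1/2$, and $N+Z\le(\pi+1)Z$. This gives the lower bound. ∎

*Proof of the upper bound.* We place a Dolph–Chebyshev window [5] on every upper diagonal, with its main lobe on the unmeasured frequencies of that diagonal. Define

$$
q(\zeta)=\frac{\cos((\nu-\kappa\zeta)/2)}{\cos(\theta\zeta/2)},\qquad f_d(\nu)=d(L-d)\,T_{L-d}(q(d))\quad(0\le d\le L),
$$

and $f_d=0$ for $d<0$. Since $f_d\in\mathcal T_{L-d}$, this defines a complex matrix $X$. The maximum defining $\Gamma$ is attained at some $1\le d\le L-1$. Evaluating at $\nu=\kappa d$ and using (2.3) gives $\|X\|_F\ge(N-2)\Gamma/\sqrt N$. By (3.2), it remains to prove

$$
A(\nu,z\nu)=O(N^3)\qquad(|\nu|\le2\pi,\ -Z_-\le z\le Z_+). \tag{C.2}
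$$

Individual terms in (2.4) can be exponentially large, so this requires cancellation between diagonals.

Fix $|\nu|\le\pi$. We prove (C.2) for this $\nu$, together with

$$
S_\nu(s)=O(N^3)\qquad(w\le|s|\le\pi). \tag{C.3}
$$

By (2.4) and (2.5), the bound (C.3) yields (C.2) for the remaining frequencies $\pi<|\nu|\le2\pi$.

**Case I: $|\nu-\kappa L|\ge\theta L$.** Then $\nu\ge L/Z_+$ or $\nu\le-L/Z_-$. Since $L/Z_\pm\le\pi$, we have $\theta d\le|\nu-\kappa d|\le2\pi-\theta d$ for all $0\le d\le L$. Hence $|q(d)|\le1$ and $|S_\nu|\le N^3$, which gives both bounds.

**Case II: $|\nu-\kappa L|<\theta L$.** Now $|\nu|<L(\theta+|\kappa|)$. With $w_0=\pi/2+L|\kappa|/2$, Assumption 3.1 gives

$$
w-w_0=\tfrac12(\pi-|\nu|-L|\kappa|)\ge\frac{\pi}{2N}. \tag{C.4}
$$

We continue $f_d(\nu)$ analytically in $d$. On the strip $\zeta=x+iy$ with $0\le x\le L$, both cosines in $q$ have positive real part, so $q$ avoids $(-\infty,0]$. Let $\cos\psi=q$ with $0\le\operatorname{Re}\psi<\pi$. The function $\psi^2$ is holomorphic in $q$ off $(-\infty,-1]$. Thus

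$$
g(\zeta)=\zeta(L-\zeta)\cos\big((L-\zeta)\psi\big)
$$

is holomorphic on the strip, and $g(d)=f_d(\nu)$. It satisfies

$$
|g(\zeta)|\le|\zeta(L-\zeta)|\exp\big((L-x)|\operatorname{Im}\psi|+|y|\operatorname{Re}\psi\big). \tag{C.5}
$$

We claim that the exponent is at most $w_0|y|$ on both edges of the strip.

On $x=0$, the denominator of $q$ is real and at least $1$. So $\operatorname{Re}q>0$, which gives $\operatorname{Re}\psi\le\pi/2$. The set $\{\cos t:|\operatorname{Im}t|\le|\kappa y|/2\}$ is a filled, possibly degenerate, ellipse centered at $0$. It contains the numerator of $q$ and hence $q$ itself. Thus $|\operatorname{Im}\psi|\le|\kappa y|/2$, which proves the claim on this edge.

On $x=L$ with $y\ne0$, put $a=(\nu-\kappa L)/2$ and $b=\theta L/2$, so that $|a|<b<\pi/2$. Then

$$
q=\frac{\cos a\cosh(\kappa y/2)+i\sin a\sinh(\kappa y/2)}{\cos(b+i\theta y/2)}.
$$

The denominator has positive real part and modulus at least $\sinh(\theta|y|/2)$. By convexity of $\sinh$ and concavity of $\sin$,

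$$
\operatorname{Re}q\ge-\sin b\,\frac{\sinh(|\kappa y|/2)}{\sinh(\theta|y|/2)}\ge-\frac{|\kappa|}{\theta}\sin b\ge-\sin\frac{L|\kappa|}2=\cos w_0.
$$

Since $\operatorname{Re}q=\cos(\operatorname{Re}\psi)\cosh(\operatorname{Im}\psi)$ and $w_0\ge\pi/2$, we get $\operatorname{Re}\psi\le w_0$. The claim is proved.

As $|y|\to\infty$, we have $q\to0$ uniformly on the strip, because $|\kappa|<\theta$. So the exponent in (C.5) is $(\pi/2+o(1))|y|$. For $|s|\ge w$, we may therefore deform the path in

$$
G(s)=\int_0^Lg(\zeta)e^{is\zeta}d\zeta
$$

to the two vertical half-lines on which $e^{is\zeta}$ decays. By (C.4),

$$
|G(s)|\le2\int_0^\infty y(L+y)e^{-(|s|-w_0)y}dy\le\frac{CN^3}{1+s^2}\qquad(|s|\ge w). \tag{C.6}
$$

The function $g\mathbf 1_{[0,L]}$ is continuous and compactly supported, so Poisson summation gives $S_\nu(s)=\sum_{j\in\mathbb Z}G(s+2\pi j)$. By (C.6), $S_\nu(s)=G(s)+O(N^3)$ for $|s|\le\pi$, and (C.3) follows. Substituting in (2.4) and using Fourier inversion with (C.6), we obtain

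$$
A(\nu,\tau)=g(\tau)\mathbf 1_{[0,L]}(\tau)+O(N^3).
$$

Finally, suppose $\tau=z\nu\in[0,L]$ with $z\in[-Z_-,Z_+]$. Then $\theta\tau\le|\nu-\kappa\tau|<\pi$, so $0<q(\tau)\le1$ and $|g(\tau)|\le L^2$. This proves (C.2). ∎
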